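# Parking with Neural Lyapunov MPC: Lower Bounds for Every Horizon, Sharp for the One-Step Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Lyapunov MPC combines a quadratic stage cost with the learned terminal cost $\alpha\,x^T(lI+V_{net}(x)^TV_{net}(x))x$, and has been demonstrated on a nonholonomic car. Its theory allows convergence to a neighborhood of the target, but does not say how small this neighborhood can be made. We study this question for underactuated driftless systems, with an exact prediction model and no terminal constraint. No finite network built from ReLU, max and smooth units makes the target attractive, for any weights, any $\alpha\ge1$ and any horizon. If $V_{net}$ is only required to be Lipschitz, convergence from most nearby states is no faster than $t^{-1/4}$, so the undiscounted closed-loop cost is infinite.

For the Euler-discretized car at horizon one, we determine the exact order of the error. Let $V_{net}$ be piecewise affine with at most $k$ convex cells, $k\ge 8$, and fix a large enough bound on its Lipschitz constant and its value at the origin. The best worst-case error at time $t$, from a fixed small ball, is
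$$\Theta\big((\alpha k)^{-1}+t^{-1/3}+(\alpha t)^{-1/4}\big).$$
An explicit ReLU network with $O(\log k)$ units attains this order. Its limit as $k\to\infty$ gives local asymptotic stability.

## I. Introduction

A good terminal cost lets Model Predictive Control (MPC) work with a short horizon. Mittal, Gallieri, Quaglino, Salehian and Koutník [1] learn such a cost from demonstrations, using the Lyapunov network of [2], and tune its scaling $\alpha$. Their main example is a car that cannot move sideways, controlled with horizon one. Their stability theorem gives convergence to the target if the network contracts on the whole safe set. If contraction fails on an inner set $\mathbb X_T$, one obtains convergence to a set.

The car is a natural test of how far this approach can go. MPC with a quadratic stage cost and no terminal cost is known not to park it [3]–[5]. On the other hand, nonholonomic systems admit nonsmooth control Lyapunov functions [6], and a ReLU network can represent nonsmooth, nonconvex costs. The resulting feedback can be discontinuous, so Brockett's obstruction [7] does not settle the matter. One could therefore hope that better training would remove the residual error.

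Our main contribution is to show that it cannot, and to quantify what remains. The lower bounds are local. They hold for underactuated driftless systems with an exact model and no terminal constraint, at every horizon. A terminal cost with $k$ strongly convex pieces and fixed regularity bounds leaves an error of order at least $1/(\alpha k)$. Every finite network of the usual kind gives such a cost. An arbitrary Lipschitz $V_{net}$ can avoid this error floor, but only at a polynomial rate.

For the car of [1] at horizon one, a single construction matches these bounds simultaneously in $k$, $\alpha$ and time. It makes the car repeat a small polygonal maneuver, with one vertex for each affine cell of the network.

## II. Preliminaries and Assumptions

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm.

*a) Controlled dynamical system:* Consider
$$x(t+1)=f(x(t),u(t)),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb U\subset\mathbb R^m,\quad m<n. \tag{1}$$
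The input set $\mathbb U$ and the state constraint set $\mathbb X$ are compact and contain the origin in their interiors.

**Assumption 1.** The map $f$ is $C^2$, and $f(x,0)=x$ for all $x$. For some $c_f>0$, $|f(x,u)-x|\ge c_f|u|$ for all $u\in\mathbb U$ and all $x$ near $0$.

The matrix $B=\partial_uf(0,0)$ then has rank $m$. Let $\Pi\neq0$ be the orthogonal projector onto $(\operatorname{im}B)^\perp$.

*b) Car kinematics:* The car of [1] has state $x=(\xi,y,\phi)$, input $u=(v,\omega)$, sampling time $h>0$, and dynamics
$$\xi^+=\xi+hv\cos\phi,\qquad y^+=y+hv\sin\phi,\qquad \phi^+=\phi+h\omega. \tag{2}$$
It satisfies Assumption 1 with $c_f=h$, and $|\Pi x|=|y|$ is the sideways error.

*c) Lyapunov network:* For a fixed $l>0$, the terminal cost of [1], [2] is
$$V(x)=x^T\big(lI+V_{net}(x)^TV_{net}(x)\big)x, \tag{3}$$
where the matrix $V_{net}(x)$ may have any number of rows. Let $\mathcal M_\infty(K)$ be the class of $K$-Lipschitz maps $V_{net}$ with $|V_{net}(0)|\le K$. Let $\mathcal M_k(K)$ be the subclass for which $\mathbb R^n$ is covered by at most $k$ convex cells, on each of which $V_{net}$ is affine. A ReLU network with $\nu$ hidden units has at most $2^\nu$ such cells, one for each activation pattern.

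*d) Controller:* Given $N\ge1$, $\alpha\ge1$, $\gamma\in(0,1]$ and $Q,R\succ0$, the MPC minimizes
$$J=\sum_{i=0}^{N-1}\gamma^i\big(x_i^TQx_i+u_i^TRu_i\big)+\gamma^N\alpha V(x_N)+\psi(x_1,\dots,x_N) \tag{4}$$
over $u_i\in\mathbb U$, where $x_0=x(t)$ and $x_{i+1}=f(x_i,u_i)$. The soft-constraint penalty $\psi\ge0$ is continuous and vanishes on $\mathbb X^N$.

We call a minimizer, together with its predicted states, a *plan*. A *closed-loop trajectory* applies the first input of a plan at each time. Ties may be broken arbitrarily.

## III. Limits of Neural Lyapunov MPC

We first bound the final error and then the speed of convergence. The proofs are in the Appendix.

### A. Finite networks

**Definition 1.** A continuous function $V$, with $V(0)=0$ and $V(x)\ge l|x|^2$ on $\mathbb R^n$, is a *$k$-piece cost* with parameters $(l,L,\bar r)$ if two conditions hold on the ball $|x|\le\bar r$. First,
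$$|V(p)-V(p')|\le L\max(|p|,|p'|)\,|p-p'|. \tag{5}$$
Second, the ball is a union of $k$ sets, called pieces, such that for $p,p'$ in the same piece and $\theta\in[0,1]$,
$$V((1-\theta)p+\theta p')\le(1-\theta)V(p)+\theta V(p')-\tfrac l2\theta(1-\theta)|p-p'|^2. \tag{6}$$

The pieces need not be convex sets, and $V$ need not be convex or differentiable.

**Proposition 1 (Networks have finitely many pieces).** *Let $V$ be given by (3).*

1. *If $V_{net}\in\mathcal M_k(K)$ with $k<\infty$, then $V$ is a $k$-piece cost with $L=2l+12K^2$ and $\bar r=\min\{1,l/(8K^2)\}$.*
2. *If $V_{net}$ is a finite composition of affine maps, maxima of two scalars and scalar $C^2$ activations, then $V$ is a $k$-piece cost for some finite $k$ and some $L,\bar r>0$.*

Part 2 covers any mixture of ReLU, leaky ReLU, max-pooling, tanh and softplus units.

**Theorem 1 (Residual error).** *Let Assumption 1 hold, let $V$ be a $k$-piece cost, and put $\beta=\alpha+N$. There are $c,C>0$, depending only on $f,\mathbb U,\mathbb X,Q,R,l,L,\bar r$ and $\gamma^N$, such that every closed-loop trajectory with $|x(0)|\le c/(\beta k)$ converges to some point and satisfies*
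$$\sum_{t\ge0}|u(t)|\le C\sqrt{\beta k}\,|x(0)|,\qquad \sup_{t\ge0}|\Pi(x(t)-x(0))|\le C\beta k\,|x(0)|^2. \tag{7}$$
*If in addition $x(0)=\Pi x(0)$, then $|x(t)|\ge|x(0)|/2$ for all $t$.*

Close to the target, the controller thus corrects almost none of the sideways error, however long it runs. For $\gamma=1$ the constants do not depend on the horizon. Combining (7) with Proposition 1 gives the following.

**Corollary 1.** *Let Assumption 1 hold, and let $V$ be given by (3) with $V_{net}$ as in Proposition 1(2). For every $N$, $\alpha$ and $\gamma$, the origin is not locally attractive. The nearby initial states from which a trajectory converges to it lie in a set $\{|\Pi x|\le C'|x|^2\}$, which has Lebesgue density zero at the origin.*

The reason is a balance between energy and area. The MPC can spend only $O(\beta|x(0)|^2)$ input energy in total. Sideways motion is at most of the order of the squared path length. Finite energy alone does not bound this length, since many small steps are cheap. With only $k$ strongly convex pieces, however, the squared length is at most $O(k)$ times the energy.

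### B. Arbitrary Lipschitz networks

Theorem 1 leaves room for exact convergence as $k\to\infty$. The next result limits its speed.

**Theorem 2 (Convergence rate).** *Let Assumption 1 hold, and let $V$ be given by (3) with $V_{net}\in\mathcal M_\infty(K)$. There are $c,C,r_0>0$ such that every closed-loop trajectory with $|x(0)|\le r_0$ and $|\Pi x(0)|\ge C|x(0)|^2$ satisfies*
$$|x(t)|\ge c\min\big\{|\Pi x(0)|,\ t^{-1/3}+(\alpha t)^{-1/4}\big\},\qquad t\ge1. \tag{8}$$
*In particular, $\sum_t x(t)^TQx(t)=\infty$ on every such trajectory with $x(0)\ne0$. The constants depend only on $f,\mathbb U,\mathbb X,Q,R,l,K,\gamma,N$ and, if $N\ge2$, on $\alpha$.*

By comparison, the car (2) can reach the origin from any nearby state in three admissible steps. It turns to $\phi=\sqrt{|y|}$, drives to $y=0$ while turning back to $\phi=0$, and then drives to $\xi=0$. Its optimal undiscounted cost is therefore finite. No finite bound on the undiscounted closed-loop suboptimality of (3)–(4) can hold near the origin for this car, even with a perfect model.

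## IV. A Matching Construction for the Car

Write $z=(\xi,\phi)$. For an integer $k\ge8$, let $\mathcal E_k$ consist of the $k$ planar unit vectors whose angles are odd multiples of $\pi/k$. Let $\mathcal E_\infty$ be the unit circle. Define
$$g_k(z)=\max_{e\in\mathcal E_k}e^Tz,\qquad V_{net}(x)=\sqrt l\begin{pmatrix}1&0&0\\0&0&1\\-\phi&1-g_k(z)&0\end{pmatrix}. \tag{9}$$
The function $g_k$ is $1$-Lipschitz and, for finite $k$, linear on $k$ sectors. Hence $V_{net}\in\mathcal M_k(\sqrt{2l})$. We use the convention $1/\infty=0$.

**Theorem 3 (Attainability).** *Consider the car (2) with $N=1$ and the terminal cost (3), (9). There are $C,r_0>0$, independent of $k\in\{8,9,\dots,\infty\}$ and of $\alpha\ge1$, such that every closed-loop trajectory with $|x(0)|\le r_0$ satisfies*
$$|x(t)|\le C\min\Big\{|x(0)|,\ \frac1{\alpha k}+t^{-1/3}+(\alpha t)^{-1/4}\Big\},\qquad t\ge1. \tag{10}$$
*For $k=\infty$, the origin is locally asymptotically stable.*

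At sideways error $r$, the cost has $k$ wells of nearly equal depth on a circle of radius about $r^2/2$ in the $z$-plane. Moving to the next well, in the appropriate direction, uses input energy of order $r^4/k^2$. It lowers $\alpha V$ by an amount of order $\alpha r^5/k$. The move pays off until $r$ is of order $1/(\alpha k)$.

*a) Exact order of the error:* Let $\operatorname{err}(t,k,\alpha)$ be the infimum, over $V_{net}\in\mathcal M_k(K)$, of the supremum of $|x(t)|$ over closed-loop trajectories with $|x(0)|\le r_0$.

**Corollary 2.** *Consider the car (2) with $N=1$. Fix $K\ge\sqrt{2l}$ and a sufficiently small $r_0>0$. Uniformly in $t\ge1$, $\alpha\ge1$ and $8\le k\le\infty$,*
$$\operatorname{err}(t,k,\alpha)=\Theta\Big(\frac1{\alpha k}+t^{-1/3}+(\alpha t)^{-1/4}\Big).$$

The upper bound is Theorem 3. For the lower bound, apply Theorem 2 at $x(0)=(0,r_0,0)$. When $k<\infty$, also apply Proposition 1(1) and Theorem 1 at $x(0)=(0,c/(\alpha k),0)$ with $c$ small.

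Increasing $\alpha$ therefore lowers the error floor, but cannot improve the worst-case rate beyond $t^{-1/3}$.

*b) Number of units:* For $k=2^j$, the folding construction of Ben-Tal and Nemirovski [8] computes $g_k$ with $O(j)$ ReLU units. Start from $(a_0,b_0)=(\xi,|\phi|)$. At step $i$, rotate by $-\pi/2^i$ and replace the second coordinate by its absolute value. By induction, for $i\ge1$ the polar angle of $(a_i,b_i)$ is the distance from the angle of $z$ to the nearest odd multiple of $\pi/2^i$. Thus $a_j=g_k(z)$.

In the setting of Corollary 2, it follows that $\Theta(\log(1/(\alpha\varepsilon)))$ ReLU units are necessary and sufficient for ultimate error $\varepsilon$, as $\alpha\varepsilon\to0$.

## V. Related Work

The closest negative results are due to Müller and Worthmann [3], Coron, Grüne and Worthmann [4], and Rosenfelder et al. [5]. They treat continuous-time MPC without a terminal cost, and exhibit states near the target at which zero input is optimal. Theorem 1 is in discrete time. It allows nonsmooth and nonconvex terminal costs, describes all nearby trajectories, and gives a radius that is sharp in $k$ and $\alpha$ for the one-step controller. Tailored nonquadratic stage costs restore stability [4], [5], [9]; they fall outside (4).

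Obstructions to convex Lyapunov functions are studied in [10]. Recent stability and performance bounds for MPC with surrogate models [11], [12] assume a quadratic upper bound on the optimal cost, which the car does not satisfy. Sufficient network sizes for approximating an MPC policy are given in [13].

Two ingredients of (9) are borrowed. A ring of minimizers around the uncontrolled axis appears in the nonsmooth control Lyapunov function $(|z|-|y|)^2+y^2$ for the nonholonomic integrator; see [6]. The logarithmic representation of a polygon is from [8]. Deriving rates from a descent inequality is standard for proximal methods [14]. The usual finite-length arguments for those methods do not carry over to motion with nonholonomic constraints [15], and Lemma 2 below replaces them.

## VI. Conclusions

For underactuated driftless systems under the MPC (4), the Lyapunov network (3) has limits that training cannot remove. Finite networks of ReLU, max and smooth units leave a residual error, and Lipschitz ones converge at best polynomially from most nearby states. For the Euler car at horizon one, both limits are attained up to constants.

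The results are local and the constants are not optimized, so they do not predict the success rates measured in [1]. We have not proved matching upper bounds for $N\ge2$ or for other vehicles. Mismatch between the plant and the prediction model is also not covered.

## References

[1] M. Mittal, M. Gallieri, A. Quaglino, S. S. M. Salehian, J. Koutník, "Neural Lyapunov model predictive control: Learning safe global controllers from sub-optimal examples," arXiv:2002.10451.

[2] M. Gallieri et al., "Safe interactive model-based learning," arXiv preprint, 2019.

[3] M. A. Müller, K. Worthmann, "Quadratic costs do not always work in MPC," *Automatica*, 2017.

[4] J.-M. Coron, L. Grüne, K. Worthmann, "Model predictive control, cost controllability, and homogeneity," arXiv:1906.05112.

[5] M. Rosenfelder, H. Ebel, J. Krauspenhaar, P. Eberhard, "Model predictive control of non-holonomic vehicles: Beyond differential-drive," arXiv:2205.11400.

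[6] M. Malisoff, L. Rifford, E. Sontag, "Global asymptotic controllability implies input-to-state stabilization," *SIAM J. Control Optim.*, 2004.

[7] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, 1983.

[8] A. Ben-Tal, A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, 2001.

[9] E. F. P. Krendelsberger et al., "Model predictive control: Systematic design tailored to nonholonomic systems," arXiv:2610.29728.

[10] W. Jongeneel, R. Schwan, "On continuation and convex Lyapunov functions," arXiv:2301.05932.

[11] C. Liu, S. Shi, B. De Schutter, "Certainty-equivalence model predictive control: Stability, performance, and beyond," arXiv:2412.10625.

[12] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521.

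[13] X. Li, K. You, "ReLU networks for model predictive control: Network complexity and performance guarantees," arXiv:2601.16764.

[14] H. Attouch, J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, 2009.

[15] S. T. Dinh, K. Kurdyka, P. Orro, "Gradient horizontal de fonctions polynomiales," *Ann. Inst. Fourier*, 2009.

## Appendix: Proof of the Theorems

The constants $c,C>0$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, have only the dependencies allowed in the statement being proved.

By Assumption 1, near the origin
$$f(x,u)=x+G(x,u)u,\qquad \partial_xf(x,u)=I+O(|u|), \tag{11}$$
where $G(x,u)=\int_0^1\partial_uf(x,\theta u)\,d\theta$ is Lipschitz and $G(0,0)=B$.

Remove the term $i=0$ from (4). Let $F(x_1)$ be the minimum of what remains over $u_1,\dots,u_{N-1}$. For $N=1$, this means $F=\gamma\alpha V+\psi$.

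**Lemma 1.** *The tail of the plan at time $t$ attains $F(x(t+1))$, and*
$$F(x(t+1))+u(t)^TRu(t)\le F(x(t)). \tag{12}$$

*Proof.* By the principle of optimality, the tail is optimal and $u(t)$ minimizes $u^TRu+F(f(x(t),u))$ over $\mathbb U$. Compare with $u=0$, using $f(x,0)=x$. ∎

### Proof of Proposition 1

Write $M=V_{net}$ and $w(x)=M(x)x$, so that $V=l|x|^2+|w|^2$.

*Part 1.* On the unit ball, $|w(x)|\le2K|x|$ and $w$ is $3K$-Lipschitz. This gives (5).

Consider a segment $p+\theta d$ contained in one cell and in the ball of radius $\bar r$. On it, $M=M(p)+\theta D$ with $|D|\le K|d|$, so $w''=2Dd$. Therefore
$$V''=2l|d|^2+2|w'|^2+2w^Tw''\ge(2l-8K^2\bar r)|d|^2\ge l|d|^2,$$
which gives (6).

*Part 2.* The map $M$ is Lipschitz on the unit ball, so (5) follows as before.

Let $\mathcal L$ be the class of functions on this ball of the form $\min_j\max_ig_{ij}$, with finitely many $C^2$ functions $g_{ij}$. By distributivity, $\mathcal L$ is closed under minima, maxima and linear combinations.

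It is also closed under composition with a scalar $C^2$ function $\sigma$. Indeed, for large $A$, the function $\sigma(s)+As$ is increasing on an interval containing the ranges of all $g_{ij}$. It therefore commutes with the minimum and maximum, and the linear term can then be subtracted. In particular, $\mathcal L$ is closed under squares and hence under products.

The entries of $E(x)=M(x)^TM(x)-M(0)^TM(0)$ thus lie in $\mathcal L$ and vanish at $0$. Put $P=lI+M(0)^TM(0)$. Using $4x_ax_b=(x_a+x_b)^2-(x_a-x_b)^2$, we obtain a finite sum
$$V(x)=x^TPx+\sum_\nu(v_\nu^Tx)^2E_\nu(x),\qquad E_\nu\in\mathcal L,\quad E_\nu(0)=0.$$

Near $0$, each $E_\nu$ has a representation in which every $g_{ij}(0)=0$. To obtain it, discard the indices $j$ with $\max_ig_{ij}(0)>0$, and then the indices $i$ with $g_{ij}(0)<0$. All of these are inactive near $0$.

Multiplication by $(v_\nu^Tx)^2\ge0$ commutes with minima and maxima. Distributing the sum gives $V=\min_j\max_iV_{ij}$ near $0$, where each $V_{ij}$ is $C^2$ and has Hessian $2P\succeq2lI$ at the origin. On a small ball, all these Hessians are at least $lI$.

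Each $V_j=\max_iV_{ij}$ is then $l$-strongly convex, and $V\le V_j$. The finitely many sets $\{V=V_j\}$ cover the ball and satisfy (6). ∎

### Proof of Theorem 1

We first bound the length of a sequence in terms of its energy.

**Lemma 2.** *Let $a_0,a_1,\ldots\ge0$, and color the indices with $k$ colors. Let $A\ge0$, $K_0=16(A+1)^2$ and $0\le\delta\le1/(4K_0k)$. Suppose that, whenever $t<s$ have the same color,*
$$\sum_{j=t+1}^sa_j^2\le Aa_t^2+\delta\Big(\sum_{j=t}^sa_j\Big)^2. \tag{13}$$
*Then $\big(\sum_{j\in I}a_j\big)^2\le K_0k\sum_{j\in I}a_j^2$ for every finite interval $I$.*

*Proof.* We use induction on the size of $I$. The claim is clear for one index.

Let $t<s$ in $I$ have the same color, and put $S=\sum_{j=t+1}^sa_j^2$. The interval $[t+1,s]$ is shorter than $I$. By (13) and the induction hypothesis,
$$S\le Aa_t^2+2\delta a_t^2+2\delta K_0kS.$$
Hence $S\le(2A+1)a_t^2$.

Now let $b_1,\dots,b_p$ be the values of one color in $I$, in order. Put $T_i=\sum_{j\ge i}b_j^2$ and $A'=2A+2$. We have shown that $T_i\le A'b_i^2$, so $T_{i+1}\le(1-1/A')T_i$. Consequently,
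$$\sum_ib_i\le\sum_i\sqrt{T_i}\le\frac{\sqrt{T_1}}{1-\sqrt{1-1/A'}}\le2A'\sqrt{T_1}.$$
Sum over the colors and apply Cauchy–Schwarz. Since $(2A')^2=K_0$, the induction closes. ∎

*a) Size of the plans.* Put $r=|x(0)|$ and $\epsilon=\beta r\le c/k$. Zero inputs and (5) give $F(x(0))\le C\beta r^2$. By Lemma 1, the closed-loop inputs and every plan satisfy
$$\sum_t|u(t)|^2\le C\beta r^2,\qquad \sum_{i=1}^{N-1}(|x_i|^2+|u_i|^2)+\alpha|x_N|^2\le C\beta r^2. \tag{14}$$
By Cauchy–Schwarz,
$$|u(t)|+\sum_{i=1}^{N-1}(|x_i|+|u_i|)+\alpha|x_N|\le C\epsilon. \tag{15}$$
For small $\epsilon$, all planned states and inputs thus lie in a small neighborhood of the origin. There the constraints are inactive, and (5), (6) and (11) apply.

*b) Two visits to one piece.* Color each time by a piece that contains the terminal state of its plan. Let $t<s$ have the same color, with plans $(x_i,u_i)$ and $(x_i',u_i')$. Write $\Delta x_i=x_i'-x_i$ and $\Delta u_i=u_i'-u_i$, and set
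$$\sigma=\sum_{j=t+1}^su(j),\qquad\Lambda=\sum_{j=t}^s|u(j)|,$$
$$D=\sum_{i=1}^{N-1}(|\Delta x_i|^2+|\Delta u_i|^2)+\alpha|\Delta x_N|^2.$$

Let $B_t=\partial_uf(x(t),u(t))$. For $t<j\le s$ we have $|G(x(j),u(j))-B_t|\le C\Lambda$. Therefore
$$\Delta x_1=x(s+1)-x(t+1)=B_t\sigma+O(\Lambda^2). \tag{16}$$
Since $B_t$ is close to the injective matrix $B$, it follows that
$$|\sigma|\le C(\sqrt D+\Lambda^2). \tag{17}$$

*c) A competing plan.* At time $t$, consider the inputs
$$u(t)+\theta\sigma,\quad u_1+\theta\Delta u_1,\quad\dots,\quad u_{N-1}+\theta\Delta u_{N-1}.$$
For small $\theta>0$, they are admissible and incur no penalty. Write their predicted states as $x_i+\theta(\Delta x_i+e_i)+o(\theta)$ for $1\le i\le N$.

By (16), $|e_1|\le C\Lambda^2$. Subtracting the Taylor expansion of $\Delta x_{i+1}$ from the linearized dynamics gives
$$e_{i+1}=\partial_xf(x_i,u_i)e_i+O(|\Delta x_i|^2+|\Delta u_i|^2).$$
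By (11) and (15), any product of consecutive Jacobians has norm at most $\exp(C\epsilon)$. Hence
$$|e_i|\le C(\Lambda^2+D),\qquad1\le i\le N. \tag{18}$$

The derivative of the $i$-th state cost at $\theta=0$, before discounting, is
$$x_i'^TQx_i'-x_i^TQx_i-\Delta x_i^TQ\Delta x_i+2x_i^TQe_i.$$
The input costs with $i\ge1$ have the same form, without the last term. By (5) and (6), the upper right derivative of the terminal value $V$ is at most
$$V(x_N')-V(x_N)-\tfrac l2|\Delta x_N|^2+L|x_N||e_N|.$$

Add these expressions with their weights, and use (15), (18) and Lemma 1. Optimality of the plan at time $t$ yields
$$0\le2u(t)^TR\sigma+F(x(s+1))-F(x(t+1))-c_1D+C\epsilon(\Lambda^2+D)$$
for a constant $c_1>0$. By (15) and (17),
$$2u(t)^TR\sigma\le\tfrac{c_1}2D+C|u(t)|^2+C\epsilon\Lambda^2.$$
For small $\epsilon$, the terms in $D$ have a nonpositive sum. Summing (12) from $t+1$ to $s$, we conclude that
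$$\sum_{j=t+1}^s|u(j)|^2\le A|u(t)|^2+A\epsilon\Lambda^2$$
for a constant $A$.

*d) Conclusion.* Choose the constant $c$ of the theorem so small that Lemma 2 applies with $a_t=|u(t)|$ and $\delta=A\epsilon$. With (14), this gives
$$\Lambda_\infty:=\sum_t|u(t)|\le C\sqrt{\beta k}\,r.$$
By (11), the trajectory converges and $|x(t)|\le r+C\Lambda_\infty$. Since $\Pi B=0$,
$$|\Pi(x(t)-x(0))|\le C\sum_j(|x(j)|+|u(j)|)\,|u(j)|\le C(r+\Lambda_\infty)\Lambda_\infty\le C\beta kr^2.$$
This proves (7). The last claim follows by also requiring $c\le1/(2C)$. ∎

### Proof of Theorem 2

Throughout, $r_0$ is taken small. Constants may depend on $\alpha$ only if $N\ge2$.

*a) Energy bounds.* We have $F(x)\ge c\alpha|x|^2$ everywhere, and $F(x)\le C\alpha|x|^2$ near the origin. By Lemma 1, the trajectory stays near the origin, and
$$|x(t)|\le C|x(s)|\quad(t\ge s),\qquad\sum_{t\ge s}|u(t)|^2\le C\alpha|x(s)|^2. \tag{19}$$
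An optimal input sequence $U$ at a small state $x$ satisfies $|U|\le C|x|$. For $N=1$, this follows from (19) and $|f(x,u)-x|\ge c_f|u|$. For $N\ge2$, it follows by comparison with zero inputs.

*b) Comparison with a linear controller.* Let $P=lI+V_{net}(0)^TV_{net}(0)$. Define $J^0$ as (4) with dynamics $x^+=x+Bu$, with $x^TPx$ in place of $V$, and without constraints or penalty. The corresponding version of $F$ is $x^TSx$, where $c\alpha I\preceq S\preceq C\alpha I$. Put
$$Y=B^TSB,\qquad Z=Y^{-1}B^TS,\qquad\Phi=(R+Y)^{-1}R,\qquad z=Zx.$$
Then $|Z|\le C$ and $ZB=I$. The matrix $\Phi$ is self-adjoint for the inner product defined by $R$. Since $Y\succeq cI$, it contracts the norm $|z|_R=(z^TRz)^{1/2}$ by a constant factor $q<1$.

The minimizer $U^0$ of $J^0$ has first input $-(I-\Phi)z$, and $|U^0|\le C|x|$.

Consider a ball of input sequences of radius $C|x|$ containing $U$ and $U^0$. The constraints are inactive on this ball. The nonlinear and linear predictions differ by $O(|x|^2)$, and their derivatives with respect to the inputs differ by $O(|x|)$. Moreover, $V(p)-p^TPp=p^TE(p)p$, where $E(0)=0$ and $E$ is $C$-Lipschitz on the unit ball. This remainder has Lipschitz constant $O(|x|^2)$ on $|p|\le C|x|$.

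Hence $J-J^0$ is $C\alpha|x|^2$-Lipschitz on the ball of inputs. The Hessian of $J^0$ with respect to the inputs is at least $c\alpha I$. Using $J(U)\le J(U^0)$, we get
$$c\alpha|U-U^0|^2\le J^0(U)-J^0(U^0)\le C\alpha|x|^2|U-U^0|.$$
Thus the applied input is $u=-(I-\Phi)z+O(|x|^2)$. Also $z^+=z+u+O(|x|^2)$ by (11). Consequently,
$$|z^+|_R\le q|z|_R+C|x|^2,\qquad|u|\le C(|z|_R+|x|^2). \tag{20}$$

*c) A slowly varying coordinate.* Near the origin, define
$$\hat G(x)=G(x,0)\big(ZG(x,0)\big)^{-1},\qquad\eta=x-\hat G(x)z.$$
The map $\hat G$ is Lipschitz and $\hat G(0)=B$. So, for a constant $C_0$,
$$|x-\eta|\le C_0|z|_R,\qquad|\eta|\le C|x|,\qquad|\Pi(x-\eta)|\le C|x|^2. \tag{21}$$
By (11), $x^+-x=\hat G(x)(z^+-z)+O(|u|^2)$. Therefore
$$\eta^+-\eta=-\big(\hat G(x^+)-\hat G(x)\big)z^++O(|u|^2),$$
and (20) gives
$$|\eta^+-\eta|\le C|u|\,(|z|_R+|x|^2). \tag{22}$$

*d) The transient.* Let $\kappa=1/(2C_0)$, and let $\mathcal C$ be the set of small $x\ne0$ with $|z|_R\le\kappa|\eta|$. In $\mathcal C$ we have $|x|/2\le|\eta|\le2|x|$. A trajectory that enters $\mathcal C$ stays there, since (20) and (22) give $\eta^+\neq0$ and
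$$|z^+|_R\le q\kappa|\eta|+C|\eta|^2\le\kappa\big(|\eta|-C|\eta|^2\big)\le\kappa|\eta^+|.$$

Let $t_1\le\infty$ be the entry time. Before $t_1$ we have $|x|\le C|z|_R$, so $|z^+|_R\le\frac{1+q}2|z|_R$. Summing (22) gives $|\eta(t)-\eta(0)|\le C|x(0)|^2$ for $t\le t_1$.

If the constant in the hypothesis on $\Pi x(0)$ is large enough, (21) now implies $|\eta(t)|\ge|\Pi x(0)|/2$. Hence
$$|x(t)|\ge c|\Pi x(0)|,\qquad t\le t_1. \tag{23}$$
It remains to treat $t>t_1$ when $t_1<\infty$.

*e) The slow phase.* Let $s\ge t_1$ and $r=|x(s)|$. By (19) and (20),
$$|z(s+j)|_R+|x(s+j)|^2+|u(s+j)|\le C(q^jr+r^2).$$
Together with the energy bound in (19), this gives
$$\sum_{j<T}|u(s+j)|\le C\min\{r+Tr^2,\ \sqrt{\alpha T}\,r\}.$$
Summing (22), we obtain
$$|\eta(s+T)-\eta(s)|\le Cr^2+Cr\min\{Tr^3,\ \sqrt{\alpha T}\,r^2\}.$$
Put $\tau(r)=c_0\max\{r^{-3},\alpha^{-1}r^{-4}\}$. For small $c_0$ and $r_0$, the right-hand side is at most $r/4$ whenever $T\le\tau(r)$. Therefore
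$$|x(s+T)|\ge|x(s)|/8,\qquad0\le T\le\tau(|x(s)|). \tag{24}$$
Decrease $r_0$ so that $\tau\ge1$ along the trajectory.

Fix $t>t_1$. If $|x(t)|\ge|x(t_1)|/8$, then (8) follows from (23). Otherwise, let $s$ be the last time in $[t_1,t]$ with $|x(s)|>8|x(t)|$. Then $s<t$, and (24) gives $|x(s)|\le8|x(s+1)|\le64|x(t)|$. By (24) again,
$$t\ge t-s>\tau(|x(s)|)\ge\tau(64|x(t)|).$$
Thus $|x(t)|\ge c\max\{t^{-1/3},(\alpha t)^{-1/4}\}$, which proves (8). The cost diverges because $\sum_tt^{-2/3}=\infty$. ∎

### Proof of Theorem 3

Here $z=(\xi,\phi)$ and $g=g_k$. Put $V_0=V/l$, so that $|x|^2\le V_0(x)\le C|x|^2$ on the unit ball. By Lemma 1, $|x(t)|\le C|x(0)|$. For small $r_0$, the penalty therefore vanishes along the trajectory and $V_0(x(t))$ is nonincreasing.

*a) Coordinates.* Let $p=\xi\phi$ and $\eta=y-p/2$. Then $|z|+|\eta|\asymp|x|$ near the origin. Expanding
$$V_0=2|z|^2+y^2+\big((1-g)y-p\big)^2$$
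gives $V_0=W+\widetilde W$, where
$$W=2|z|^2+\eta^2\big(1+(1-g)^2\big),\qquad\widetilde W=g^2\eta p+\tfrac14p^2\big(1+(1+g)^2\big).$$
On a set $\{|z|\le a,\ |\eta|\le1\}$ with $a\le1$, the remainder $\widetilde W$ is $O(a^4)$. Its Lipschitz constants there are $O(a^3)$ in $z$ and $O(a^4)$ in $\eta$.

For small $d\in\mathbb R^2$, the admissible input $u=h^{-1}(d_1/\cos\phi,\ d_2)$ moves $z$ to $z+d$. It changes $\eta$ by
$$\Delta\eta=-\tfrac12(\xi d_2-\phi d_1)-\tfrac12d_1d_2+d_1(\tan\phi-\phi). \tag{25}$$
Call the resulting state $x^d$. Choose a constant $b\ge1$ with $u^TRu\le\gamma lb|d|^2$. By optimality, the closed-loop successor satisfies
$$V_0(x^+)\le V_0(x^d)+b|d|^2/\alpha. \tag{26}$$

We claim that, for a constant $C_2$ and all small $r=|x|\ge C_2/(\alpha k)$,
$$V_0(x)-V_0(x^+)\ge c\,r^5\min\{1,\alpha r\}. \tag{27}$$

For $e\in\mathcal E_k$, let $W_e$ be $W$ with $e^Tz$ in place of $g$. Then $W=\min_eW_e$ for $|z|\le1$. Completing the square gives
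$$W_e(z,\eta)=W_e(\rho e,\eta)+2|w|^2+\eta^2(e^Tw)^2,\qquad\rho=\frac{\eta^2}{2+\eta^2},\quad w=z-\rho e.$$
Fix $e$ with $e^Tz=g(z)$, and distinguish two cases.

*b) Away from a well: $|w|\ge\rho/2$.* Here $|z|\le3|w|$ and $cr^2\le|w|\le Cr$. Take $d=-w/b$, so that also $|z+d|\le3|w|$.

At fixed $\eta$, this step lowers $W$ by at least
$$2\big(1-(1-1/b)^2\big)|w|^2\ge2|w|^2/b.$$
The input term in (26) is at most $|w|^2/b$. By (25), $|\Delta\eta|\le C|w|^2$, which changes $W$ by at most $Cr|w|^2$. The remainder $\widetilde W$ is $O(|w|^4)$ at both states.

For small $r$, the total decrease is at least $|w|^2/(2b)\ge cr^4$. This implies (27).

*c) Near a well: $|w|<\rho/2$.* Here $|\eta|\asymp r$ and $|z|\asymp r^2$. Let $\vartheta\in(0,\pi/4]$ be a multiple of $2\pi/k$; for $k=\infty$, any angle in this interval is allowed. Choose $d$ so that $z+d$ is $z$ rotated counterclockwise by $\operatorname{sign}(\eta)\vartheta$.

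This rotation preserves $|z|$ and $g(z)$. It also satisfies
$$\xi d_2-\phi d_1=\operatorname{sign}(\eta)|z|^2\sin\vartheta,\qquad|d|\le\vartheta|z|,\qquad|d_1d_2|\le\tfrac12\vartheta^2|z|^2.$$
Since $\sin\vartheta-\vartheta^2/2\ge\vartheta/2$ on $[0,\pi/4]$, equation (25) gives, for small $r$,
$$\tfrac15\vartheta|z|^2\le-\operatorname{sign}(\eta)\Delta\eta\le\vartheta|z|^2\le|\eta|.$$

Thus $W$ decreases by at least $|\eta||\Delta\eta|\ge cr^5\vartheta$. The remainder changes by $O(r^8\vartheta)$, and the input term in (26) is $O(r^4\vartheta^2/\alpha)$. For constants $c_1,C_1>0$, we obtain
$$V_0(x)-V_0(x^+)\ge r^4\vartheta\,\big(c_1r-C_1\vartheta/\alpha\big).$$

Put $\vartheta_0=\min\{\pi/4,\ c_1\alpha r/(2C_1)\}$ and $C_2=4\pi C_1/c_1$. The conditions $k\ge8$ and $r\ge C_2/(\alpha k)$ imply $2\pi/k\le\vartheta_0$. So some allowed angle lies in $[\vartheta_0/2,\vartheta_0]$. This choice proves (27).

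*d) Counting steps.* Fix $t\ge1$ and put $\zeta=|x(t)|$. If $\zeta\le C/(\alpha k)$, then (10) holds. Otherwise, every $s\le t$ satisfies $V_0(x(s))\ge\zeta^2>0$. Taking $C$ large, we get $|x(s)|\ge C_2/(\alpha k)$, so (27) applies at all these times.

Let $\zeta_j=2^j\zeta$ for $j\ge0$. Each time $s<t$ with $\zeta_j^2\le V_0(x(s))<4\zeta_j^2$ lowers $V_0$ by at least $c\zeta_j^5\min\{1,\alpha\zeta_j\}$. These decreases sum to at most $4\zeta_j^2$. The number of such times is therefore at most $C(\zeta_j^{-3}+\alpha^{-1}\zeta_j^{-4})$.

Summing over $j$ gives $t\le C(\zeta^{-3}+\alpha^{-1}\zeta^{-4})$. Hence $\zeta\le C\big(t^{-1/3}+(\alpha t)^{-1/4}\big)$, which proves (10). For $k=\infty$, (10) gives both stability and local attractivity. ∎
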